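# Wavelet Estimation in Varying-Coefficient Models without Moment Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the varying-coefficient model with a fixed design whose gaps are $O(1/n)$, errors of bounded conditional variance, and coefficient functions of known Hölder orders $s_1,\dots,s_p$. The covariate vectors are i.i.d. with an arbitrary unknown law that is not carried by a proper linear subspace. We construct a multiwavelet estimator whose pointwise mean squared error matrix is at most a constant multiple of the solution $G_n$ of a matrix fixed-point equation. A median version converges uniformly and almost surely, and its $j$th component is never slower than $(\log n/n)^{s_j/(2s_j+1)}$. For normal errors and designs without clusters, $G_n$ is the order of the minimax risk under either of two further conditions. These cover all covariate laws of finite variance and the multivariate Student laws with $\alpha\in(1,2)$ degrees of freedom. In the Student case the minimax rates are polynomially faster than the classical ones, and the gain depends on the roughest coefficient.

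**Keywords:** Varying-coefficient models, wavelet, heavy-tailed covariates, convergence rate, minimax risk.

**AMS Subject Classification:** Primary 62G08; secondary 62C20, 60B20.

## §1. Introduction

A linear regression becomes much more flexible when its coefficients may change with an index variable, and only functions of that variable have to be estimated. This idea of Hastie and Tibshirani (1993) leads to the model

$$y_i=x_i^\tau\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $x_i\in R^p$ are random covariates, the $t_i\in[0,1]$ are design points, $\beta=(\beta_1,\dots,\beta_p)^\tau$ is unknown, and $\tau$ denotes transposition.

Building on Antoniadis et al. (1994) and Zhou and You (2004), Lu and Li (2009) estimated $\beta$ by least squares with wavelet weights. Their Theorem 3.1 gives the almost sure rate $n^{-1/3}\log n$ at each fixed point. It requires Sobolev smoothness above $3/2$ for every coefficient, and more than three moments for the entries of $xx^\tau$ and $x\epsilon$.

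Sharper rates are available when the covariates have light tails. Fan and Zhang (1999) showed that a two-step method can estimate a smooth coefficient at its own rate in the presence of rougher ones. Klopp and Pensky (2015) developed a minimax theory for integrated squared error with unequal smoothness, assuming at least four moments for the covariates. Benhaddou et al. (2026) treated Laguerre–Sobolev classes with covariates of finite variance. For independent errors, the benchmark in these works for a coefficient of smoothness $s$ is $n^{-s/(2s+1)}$.

Large covariates can improve on such benchmarks. This is known for linear regression with infinite variance (Davis and Wu, 1997) and for functional coefficients with integrated regressors (Cai et al., 2009). In the second setting Phillips and Wang (2023) showed that the approximation error contributes to the variance. We know of no minimax result for (1.1) with covariates of infinite variance.

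In this paper the moment conditions on $x$ are removed altogether. For errors of bounded conditional variance and known smoothness, we bound the risk of a wavelet estimator by a matrix $G_n$ that is defined for every nondegenerate law of $x$. The almost sure version of this bound is uniform in $t$ and improves the rate of Lu and Li. For normal errors, unclustered designs and a wide class of covariate laws, we prove that $G_n$ is also a minimax lower bound. For example, let $x$ be multivariate Student with $\alpha\in(1,2)$ degrees of freedom, and put $s_*=\min_ks_k$. The minimax rate for $\beta_j(t)$ is then

$$n^{-\frac{s_j}{2s_j+1}\cdot\frac{2s_*+1}{\alpha s_*+1}} .$$

If the coordinates have the same marginal laws but are independent, it is $n^{-s_j/(\alpha s_j+1)}$.

Several ingredients have earlier sources. Downweighting points of high leverage is standard in robust regression (Krasker and Welsch, 1982), and medians over subsamples go back to Nemirovsky and Yudin (1983). Our fixed-point equation resembles those for M-estimators of scatter (Maronna, 1976) and for approximate learning curves of Gaussian process regression (Sollich and Halees, 2002). Pathak et al. (2024) express minimax risks over ellipsoids through expected inverses of random matrices. Our lower bound rests on a dimension-free estimate of such an inverse, Lemma 4.4.

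Section 2 defines the estimators and Section 3 states the results. Section 4 contains the proofs, and Section 5 evaluates the rates in examples.

## §2. Wavelet Estimation of Varying-Coefficient Models

Order the design so that $t_1\le\dots\le t_n$. It may depend on $n$. Given $s_1,\dots,s_p>0$, put $\nu_k=2s_k+1$, $\bar\nu=\max_k\nu_k$ and $d=\lfloor\max_ks_k\rfloor$. For a positive semidefinite matrix $\Lambda$ define

$$D_m=\mathrm{diag}(2^{m\nu_1},\dots,2^{m\nu_p}),\qquad \mathcal G(\Lambda)=\sum_{m\ge0}2^m(D_m+\Lambda)^{-1}. \tag{2.1}$$

Fix a tuning constant $K\ge2$.

The sample is first divided into interleaved batches. For each $l\ge0$ collect the indices that are odd multiples of $2^l$, and keep the collections with at least $K$ elements. Call them $B_1,\dots,B_R$, in decreasing order of $l$. Their sizes satisfy

$$N_1\le3K,\qquad N_r\le N_{r+1}\le3N_r,\qquad N_R\ge n/2 .$$

Within the batch $B_r$, partition $[0,1]$ into intervals $A_i\ni t_i$ by the midpoints of consecutive design points. Let $m_r$ be the largest integer with $2^{m_r}\le N_r/K$. For $0\le m\le m_r$ and data $(v_i)_{i\in B_r}$, let $P_mv$ be the function that minimizes $\sum_i|A_i|\{v_i-f(t_i)\}^2$ among all $f$ that are polynomials of degree at most $d$ on each dyadic interval of length $2^{-m}$. Put $P_{-1}=0$ and $Q_m=P_m-P_{m-1}$. The $Q_m$ are the detail operators of a discrete version of the multiwavelets of Alpert (1993). They act on vector data coordinatewise.

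Start from $\hat\beta^{(0)}=0$ and $\hat\Lambda_0=0$, and write $\hat G_r=\mathcal G(\hat\Lambda_r)$. For $r=1,\dots,R$ and $i\in B_r$ set

$$\omega_i=\frac1{1+Kx_i^\tau\hat G_{r-1}x_i},\qquad \hat\Lambda_r=\sum_{i\in B_r}\omega_ix_ix_i^\tau,$$

$$v_i=\hat\Lambda_r\hat\beta^{(r-1)}(t_i)+N_r\omega_ix_i\{y_i-x_i^\tau\hat\beta^{(r-1)}(t_i)\},$$

$$\hat\beta^{(r)}(t)=\sum_{m=0}^{m_r}(D_m+\hat\Lambda_r)^{-1}Q_mv(t). \tag{2.2}$$

The estimator is $\hat\beta=\hat\beta^{(R)}$. A large $x_i$ carries much information, but it also magnifies the error of the previous stage. The weight $\omega_i$ balances these two effects.

For almost sure convergence, split the indices into the residue classes modulo $J=\lceil24\log n\rceil$ and compute $\hat\beta$ from each class. Let $\tilde\beta(t)$ be the coordinatewise median of the $J$ results. Neither estimator uses the law of $x$ or the error variance.

## §3. Asymptotic Properties of the Proposed Estimators

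We write $\preceq$ for the positive semidefinite order, and $\asymp$ for two-sided bounds in this order up to constant factors. Let $\mathcal H(s,L)$ be the class of functions $f$ on $[0,1]$ such that $|f|\le L$ and, on every interval $I$, $f$ is within $L|I|^s$ of a polynomial of degree at most $\lfloor s\rfloor$. For suitable $L$ it contains any given Hölder ball of order $s$ or Sobolev ball of order $s+1/2$.

The upper bounds use three assumptions.

**A1.** The $(x_i,\epsilon_i)$ are i.i.d. copies of $(x,\epsilon)$, with $\mathsf E(\epsilon|x)=0$ and $\mathsf E(\epsilon^2|x)\le\sigma^2$. Moreover $\mathsf P(b^\tau x=0)<1$ for every $b\ne0$.

**A2.** $\beta_k\in\mathcal H(s_k,L)$ for $k=1,\dots,p$.

**A3.** The gaps between consecutive points of $0,t_1,\dots,t_n,1$ are at most $C_0/n$.

For positive definite $G$ let

$$\mathcal F(G)=\mathsf E\,\frac{xx^\tau}{1+x^\tau Gx}.$$

This is finite for every law of $x$, because the integrand is at most $G^{-1}$. For real $N\ge1$ define $(\Lambda_N,G_N)$ by

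$$\Lambda_N=N\mathcal F(G_N),\qquad G_N=\mathcal G(\Lambda_N). \tag{3.1}$$

We take the solution obtained by iterating from $\Lambda=0$. Lemma 4.1 shows that it exists, and that it suffices to solve (3.1) up to constant factors.

**Theorem 3.1** Assume A1–A3, and let $K$ exceed a constant depending only on $s_1,\dots,s_p$ and $C_0$. There is a constant $C$, depending only on these quantities and on $K$, $L$, $\sigma$ and the law of $x$, such that the following hold.

(a) For all $n\ge2K$ and $t\in[0,1]$,

$$\mathsf E\{\hat\beta(t)-\beta(t)\}\{\hat\beta(t)-\beta(t)\}^\tau\preceq CG_n .$$

(b) Almost surely, for all large $n$ and all $j$,

$$\sup_{0\le t\le1}|\tilde\beta_j(t)-\beta_j(t)|\le C\{(G_{n/\log n})_{jj}\}^{1/2}\le C^2\Big(\frac{\log n}{n}\Big)^{s_j/(2s_j+1)} .$$

**Remark 1** In the setting of Theorem 3.1 of Lu and Li (2009), with errors independent of the covariates, A1–A3 hold with $s_j=\upsilon-1/2>1$, where $\upsilon$ is their Sobolev order. Part (b) then gives $o(n^{-1/3})$ uniformly on $[0,1]$, in place of $O(n^{-1/3}\log n)$ at a fixed point. It uses no moment of $x$ and only two moments of $\epsilon$. The last bound in (b) does not depend on the smoothness of the other coefficients.

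The lower bound uses A4 together with either A5 or A6.

**A4.** $\epsilon$ is $\mathrm N(0,\sigma^2)$, $\sigma>0$, and independent of $x$. No interval of length $1/n$ contains more than $C_0$ design points.

**A5.** For some $\gamma\in[0,1/2)$ and $C_1<\infty$, we have $\mathcal F(\lambda G_n)\preceq C_1\lambda^{-\gamma}\mathcal F(G_n)$ for all $n$ and $0<\lambda\le1$.

**A6.** $s_1=\dots=s_p$, and the condition numbers of the $\Lambda_n$ are bounded.

The inequality in A5 always holds with $\gamma=1$. It holds with $\gamma=0$ when $x$ has finite variance, and in the examples of Section 5 the condition $\gamma<1/2$ corresponds to a tail index above one. Assumption A6 puts no limit on the heaviness of the tails, and it is automatic when $p=1$.

**Theorem 3.2** Assume A1, A4 and one of A5 and A6, and let $L>0$. There is $c>0$ such that, for all large $n$, all $t\in[0,1]$ and all $a\in R^p$,

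$$\inf_T\ \sup_{\beta\text{ satisfying A2}}\mathsf E\{T-a^\tau\beta(t)\}^2\ge c\,a^\tau G_na .$$

The infimum is over all estimators, including those that use the law of $x$.

**Remark 2** When both theorems apply, the single estimator $\hat\beta$ is minimax up to a constant factor for all linear combinations $a^\tau\beta(t)$ at once. No logarithmic factor is lost.

**Remark 3** The estimators need the orders $s_k$. When neither A5 nor A6 holds we prove only the upper bounds. We do not claim that the logarithm in Theorem 3.1(b) is optimal for every covariate law.

## §4. Proofs of the Main Results

We begin with four lemmas. The constants $c,C$ may change from line to line but never depend on $n$. Put $\kappa=1-1/\bar\nu<1$. By the Cauchy–Schwarz inequality and (2.1), for every $m\geq 0$,

$$\frac{xx^\tau}{1+x^\tau\mathcal G(\Lambda)x}\preceq\mathcal G(\Lambda)^{-1}\preceq2^{-m}(D_m+\Lambda). \tag{4.1}$$

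**Lemma 4.1** Assume A1.

(a) $\mathcal F$ and $\mathcal G$ reverse the order. For $y\ge1$, $\mathcal F(G/y)\preceq y\mathcal F(G)$ and $\mathcal G(\Lambda/y)\preceq2y^\kappa\mathcal G(\Lambda)$.

(b) The iteration defining $\Lambda_N$ converges to a solution of (3.1). We have $\Lambda_N\preceq D_m$ when $2^m\ge2N$, and $\hat\Lambda_r\preceq D_m$ when $2^m\ge2N_r$.

(c) If $\Lambda$ is positive definite and $\Lambda\asymp N\mathcal F(\mathcal G(\Lambda))$, then $\Lambda\asymp\Lambda_N$ and $\mathcal G(\Lambda)\asymp G_N$. In particular, $G_N\asymp G_{N'}$ when $N\asymp N'$.

(d) If $\Lambda\asymp\mathrm{diag}(\lambda_k)$ with $\lambda_k\ge1$, then $\mathcal G(\Lambda)\asymp\mathrm{diag}(\lambda_k^{-2s_k/\nu_k})$. Furthermore, $\Lambda_N\succeq cNI$ and

$$c\,\mathrm{diag}(N^{-2s_k})\preceq G_N\preceq C\,\mathrm{diag}(N^{-2s_k/\nu_k}).$$

**Proof** (a) Only the last claim needs an argument. Let $l=\lfloor\bar\nu^{-1}\log_2y\rfloor$. Then $D_{m+l}\preceq yD_m$, so $(D_m+\Lambda/y)^{-1}\preceq y(D_{m+l}+\Lambda)^{-1}$. Summing gives $\mathcal G(\Lambda/y)\preceq y2^{-l}\mathcal G(\Lambda)\preceq2y^\kappa\mathcal G(\Lambda)$.

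(b) The iterates increase, by (a). If $\Lambda\preceq D_m$ and $2^m\ge2N$, then (4.1) gives $N\mathcal F(\mathcal G(\Lambda))\preceq D_m$. The iterates are therefore bounded, and their limit solves (3.1) by monotone convergence. The same induction applies to $\hat\Lambda_r$, since $K\ge1$ and the $N_r$ increase.

(c) Note that $\Lambda_N\succeq N\mathcal F(\mathcal G(0))\succeq cNI$ by A1. Let $y$ be the least number $\ge1$ with $\Lambda\preceq y\Lambda_N$. By (a), $\mathcal G(\Lambda)\succeq G_N/(2y^\kappa)$. Hence

$$\Lambda\preceq CN\mathcal F(\mathcal G(\Lambda))\preceq2Cy^\kappa\Lambda_N .$$

Since $\kappa<1$, this bounds $y$. Exchanging $\Lambda$ and $\Lambda_N$ gives the reverse inequality.

(d) For the first claim, split each diagonal sum at $2^{m\nu_k}=\lambda_k$. With $\Lambda_N\succeq cNI$ this gives the upper bound for $G_N$. For the lower bound, take the least $m$ with $2^m\ge2N$ and use (b) to get $G_N\succeq2^{m-1}D_m^{-1}$. □

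**Lemma 4.2** Let $\Lambda\succeq0$ and $q_m(a)=\{2^ma^\tau(D_m+\Lambda)^{-1}a\}^{1/2}$. Then

$$\sum_{m\ge0}q_m(a)\le C\{a^\tau\mathcal G(\Lambda)a\}^{1/2},$$

where $C$ depends only on $s_1,\dots,s_p$.

**Proof** We have

$$a^\tau(D_m+\Lambda)^{-1}a=\min\{\|D_m^{-1/2}b\|^2+\|w\|^2:\ b+\Lambda^{1/2}w=a\}.$$

Passing from the Euclidean norm to the $\ell_1$ norm gives $q_m\le\min_{b,w}f_{b,w}(m)\le\sqrt{2p}\,q_m$, with the same constraint, where

$$f_{b,w}(m)=\sum_k|b_k|2^{-ms_k}+2^{m/2}\|w\|_1 .$$

This minimum is the value of a linear program, and it is attained at a basic solution of $b+\Lambda^{1/2}w=a$. There are at most $\binom{2p}{p}$ basic solutions, and they do not depend on $m$.

Let $q^*=\sup_mq_m$ and fix a basic solution. At each $m$ where it is optimal, all $p+1$ terms of $f_{b,w}(m)$ are at most $\sqrt{2p}\,q^*$. Each term is geometric in $m$ with ratio different from one, so its sum over those $m$ is at most $Cq^*$. Thus $\sum_mq_m\le Cq^*$, and $q^{*2}\le a^\tau\mathcal G(\Lambda)a$. □

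**Lemma 4.3** Under A3 and for large $K$, we can write $Q_mv(t)=\sum_{i\in B_r}u_{mi}(t)v_i$ with $\sum_iu_{mi}(t)^2\le C2^m/N_r$. Under A2 also,

$$|P_m\beta_k(t)-\beta_k(t)|+|Q_m\beta_k(t)|\le CL2^{-ms_k}.$$

The constant $C$ does not depend on $K$.

**Proof** The gaps in $B_r$ are at most $2C_0/N_r$, so $|A_i|\le4C_0/N_r$. On a dyadic interval $I$ of length $2^{-m}$, take the orthonormal Legendre basis. Its discrete Gram matrix consists of Riemann sums and differs from the identity by $O(2^m/N_r)=O(1/K)$. Hence the weights of $P_mv(t)$, $t\in I$, are bounded by $C2^m|A_i|$ and vanish for $t_i\notin I$. They have bounded absolute sum and reproduce polynomials of degree $d$. Both claims follow. □

**Lemma 4.4** Let $z_1,\dots,z_n$ be independent random vectors in a Euclidean space, with $\mathsf P(\|z_i\|>1)\le1/2$. Suppose that, for some $\gamma\in[0,1/2)$,

$$\sum_i\mathsf E\frac{z_iz_i^\tau}{1+\lambda\|z_i\|^2}\preceq A\lambda^{-\gamma}I,\qquad 0<\lambda\le1. \tag{4.2}$$

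Then $\mathsf E(I+\sum_iz_iz_i^\tau)^{-1}\succeq cI$, where $c>0$ depends only on $A$ and $\gamma$.

**Proof** Put $\eta_k=16A4^{-k(1-\gamma)}$ and $\delta_k=\sum_{l>k}(2\eta_l)^{1/2}$, so that $\delta_k^2\le C\eta_k$. Choose $k_0\ge0$ with $\delta_{k_0}\le1/2$. Call $z$ heavy if $\|z\|^2>4^{k_0}$, and light otherwise.

We first dominate the heavy vectors by Poisson processes. Let $\pi_i\le1/2$ be the probability that $z_i$ is heavy. Let $z_i'$ have the law of $z_i$ given that it is light. Let $\Pi_i$ be a Poisson process whose intensity is twice the law of $z_i$ restricted to the heavy vectors. Take all these objects independent.

The process $\Pi_i$ is nonempty with probability $1-e^{-2\pi_i}\ge\pi_i$. We can therefore realize $z_i$ as a uniformly chosen point of $\Pi_i$ on an event of probability $\pi_i$, and as $z_i'$ otherwise. Then

$$\sum_iz_iz_i^\tau\preceq S:=S'+\sum_{k>k_0}4^kS_k,\qquad S'=\sum_iz_i'z_i'^\tau,\qquad S_k=\sum uu^\tau .$$

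The last sum is over the directions $u=z/\|z\|$ of the Poisson points with $4^{k-1}<\|z\|^2\le4^k$. For different $k$ these directions form independent Poisson processes, with intensities $\mu_k$, say. Applying (4.2) with $\lambda=4^{-k}$ and $\lambda=4^{-k_0}$ gives

$$M_k:=\int uu^\tau\mu_k(\mathrm du)\preceq\eta_kI,\qquad \mathsf ES'\preceq CI .$$

We have $\mathsf ES_k=M_k$, $\mathsf ES_k^2=M_k+M_k^2$ and $\eta_k\le1$ for $k>k_0$. So, for fixed $w$,

$$\mathsf E\|S_kw\|^2\le2\eta_k\|w\|^2,\qquad \mathsf E\|(I-S_k)w\|^2\le\|w\|^2 .$$

Let $T_k=\cdots(I-S_{k+2})(I-S_{k+1})$. Almost surely only finitely many factors differ from $I$. Telescoping, independence and Minkowski's inequality give

$$\mathsf E\|(T_k-I)w\|^2\le\delta_k^2\|w\|^2 .$$

Fix a unit vector $e$ and put $g=T_{k_0}e$. Then $\mathsf E\|g\|^2\le C$ and $\mathsf E\,e^\tau g\ge1/2$. For $k>k_0$ write $g=T_k(I-S_k)h$. Here $h$ depends only on the $S_l$ with $l<k$, and $\mathsf E\|h\|^2\le1$.

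We use the Mecke formula $\mathsf E\sum_{u\in\Pi}F(u,\Pi)=\int\mathsf EF(u,\Pi\cup\{u\})\mu(\mathrm du)$ for a Poisson process $\Pi$ of intensity $\mu$ (Last and Penrose, 2018, Theorem 4.1). It gives

$$\mathsf E\,g^\tau S_kg=\int\mathsf E\{u^\tau T_k(I-S_k-uu^\tau)h\}^2\mu_k(\mathrm du).$$

Since $u^\tau(I-uu^\tau)=0$, the expression in braces equals

$$u^\tau(T_k-I)(I-S_k)h-\{u^\tau(T_k-I)u\}\,u^\tau h-u^\tau S_kh .$$

By the independence of $T_k$, $S_k$ and $h$, the integrated mean squares of the three terms are at most $\eta_k\delta_k^2$, $\eta_k\delta_k^2$ and $2\eta_k^2$. Thus $\mathsf E\,g^\tau S_kg\le C\eta_k^2$.

The series $\sum_k4^k\eta_k^2$ converges because $\gamma<1/2$. As $g$ is independent of $S'$, we obtain $\mathsf E\,g^\tau(I+S)g\le C$. Finally, by the Cauchy–Schwarz inequality,

$$\tfrac14\le(\mathsf E\,e^\tau g)^2\le\mathsf E\{e^\tau(I+S)^{-1}e\}\;\mathsf E\{g^\tau(I+S)g\}. \qquad\square$$

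**Proof of Theorem 3.1** *Step 1: a conditional bound.* Let $\mathcal X$ be generated by the unordered samples $\{x_i:i\in B_r\}$, $r=1,\dots,R$. All the $\hat\Lambda_r$ and $\hat G_r$ are $\mathcal X$-measurable. Given $\mathcal X$, the batches are independent, and within each batch the covariates are assigned to the design points by a uniform random permutation.

Put $\Delta_r=\beta-\hat\beta^{(r)}$. We prove by induction that, for a constant $H$,

$$\mathsf E\{\Delta_r(t)\Delta_r(t)^\tau|\mathcal X\}\preceq H\hat G_r\quad\text{for all }t. \tag{4.3}$$

For $r=0$ this holds if $H\ge pL^2$, since $\hat G_0\succeq I$. Suppose it holds for $r-1$, and write $N=N_r$. Then $v_i=\hat\Lambda_r\beta(t_i)+\xi_i$, where

$$\xi_i=N\omega_ix_i\epsilon_i+(N\omega_ix_ix_i^\tau-\hat\Lambda_r)\Delta_{r-1}(t_i).$$

Consider $\sum_iu_ib^\tau\xi_i$ for fixed numbers $u_i$ and an $\mathcal X$-measurable vector $b$. The part containing the errors is uncorrelated with the rest. Its conditional second moment is at most $N\sigma^2b^\tau\hat\Lambda_rb\sum_iu_i^2$.

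List the covariates of the batch in an $\mathcal X$-measurable order as $x_{(l)}$, with weights $\omega_{(l)}$. Given also the earlier batches, the remaining part is the centered version of a permutation sum $\sum_ic(i,\pi(i))$, where

$$c(i,l)=Nu_i\omega_{(l)}(b^\tau x_{(l)})\{x_{(l)}^\tau\Delta_{r-1}(t_i)\}.$$

The variance of such a sum is at most $(N-1)^{-1}\sum_{i,l}c(i,l)^2$ (Hoeffding, 1951). The induction hypothesis gives

$$\mathsf E[\{x_{(l)}^\tau\Delta_{r-1}(t_i)\}^2|\mathcal X]\le Hx_{(l)}^\tau\hat G_{r-1}x_{(l)}\le\frac H{K\omega_{(l)}} .$$

Combining the two parts,

$$\mathsf E\Big\{\Big(\sum_iu_ib^\tau\xi_i\Big)^2\Big|\mathcal X\Big\}\le\Big(\sigma^2+\frac{2H}K\Big)N\,b^\tau\hat\Lambda_rb\sum_iu_i^2. \tag{4.4}$$

From (2.2),

$$-\Delta_r=(P_{m_r}\beta-\beta)-\sum_{m\le m_r}(D_m+\hat\Lambda_r)^{-1}D_mQ_m\beta+\sum_{m\le m_r}(D_m+\hat\Lambda_r)^{-1}Q_m\xi .$$

Multiply by $a^\tau$, and define $q_m(a)$ with $\Lambda=\hat\Lambda_r$. We bound the three parts in turn.

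Let $m'$ be the least integer with $2^{m'}\ge2N$. Lemma 4.1(b) gives $q_{m'}(a)^2\ge\frac12\sum_ka_k^22^{-2m's_k}$. Since $2^{m'-m_r}\le8K$, Lemma 4.3 bounds the first part by $C(K)Lq_{m'}(a)$.

Lemma 4.3 also gives $\|D_m^{1/2}Q_m\beta(t)\|\le CL2^{m/2}$. As $\|D_m^{1/2}(D_m+\hat\Lambda_r)^{-1}a\|\le2^{-m/2}q_m(a)$, the $m$th term of the second part is at most $CLq_m(a)$.

For the third part apply (4.4) with $u_i=u_{mi}(t)$ and $b=(D_m+\hat\Lambda_r)^{-1}a$. Here $b^\tau\hat\Lambda_rb\le2^{-m}q_m(a)^2$. The $m$th term therefore has conditional second moment at most $C(\sigma^2+H/K)q_m(a)^2$.

Minkowski's inequality and Lemma 4.2 now yield

$$\mathsf E[\{a^\tau\Delta_r(t)\}^2|\mathcal X]\le\{C(K)L^2+C_2(\sigma^2+H/K)\}\,a^\tau\hat G_ra,$$

where $C_2$ depends only on the $s_k$ and $C_0$. If $K\ge2C_2$, a sufficiently large $H$ closes the induction.

*Step 2: comparison of $\hat G_R$ with $G_n$.* Let

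$$\tilde\Lambda_r=\sum_{i\in B_r}\frac{x_ix_i^\tau}{1+x_i^\tau G_{N_r}x_i},$$

so that $\mathsf E\tilde\Lambda_r=\Lambda_{N_r}$. Apply (4.1) with the largest $m$ such that $2^{m\bar\nu}\le N_r$. Since $\Lambda_{N_r}\succeq cN_rI$, every summand is at most $CN_r^{-1/\bar\nu}\Lambda_{N_r}$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) concerns independent positive semidefinite $p\times p$ matrices of norm at most $\rho$ whose means sum to $I$. It states that their sum has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8\rho)}$. Hence $\tilde\Lambda_r\succeq\Lambda_{N_r}/2$ outside an event of probability $p\exp(-cN_r^{1/\bar\nu})$.

Let $Z_r$ be the least $z\ge1$ with $\Lambda_{N_r}\preceq z(I+\tilde\Lambda_r)$. Lemma 4.1(b) gives $Z_r\le(4N_r)^{\bar\nu}$ always. It follows that $\mathsf EZ_r\le C$.

Let $Y_0=1$, and for $r\geq 1$ let $Y_r$ be the least $y\ge1$ with $\hat G_r\preceq yG_{N_r}$. Lemma 4.1 gives $\hat G_{r-1}\preceq CY_{r-1}G_{N_r}$. For $r=1$ this uses $N_1\le3K$. Hence $\hat\Lambda_r\succeq\tilde\Lambda_r/(CY_{r-1})$, and so $I+\hat\Lambda_r\succeq\Lambda_{N_r}/(CY_{r-1}Z_r)$. Since $D_m\succeq I$, Lemma 4.1(a) gives

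$$\hat G_r\preceq2\mathcal G(I+\hat\Lambda_r)\preceq C(Y_{r-1}Z_r)^\kappa G_{N_r}.$$

The variables $Y_{r-1}$ and $Z_r$ are independent. By Jensen's inequality, $\mathsf EY_r\le C(\mathsf EY_{r-1})^\kappa$, so $\mathsf EY_r$ is bounded uniformly in $r$ and $n$. Since $N_R\asymp n$, we get $\mathsf E\hat G_R\preceq CG_n$. Together with (4.3), this proves (a).

*Step 3: the almost sure bound.* Each residue class has $n'\asymp n/\log n$ points and satisfies A3 with $2C_0$ in place of $C_0$. Put $\rho_j^2=(G_{n/\log n})_{jj}$, and partition $[0,1]$ into dyadic intervals of a common length between $1/(2n)$ and $1/n$.

On such an interval $I$, the estimator from each class is a polynomial of degree at most $d$. The function $\beta_j$ is within $Ln^{-s_j}\le C\rho_j$ of such a polynomial, by Lemma 4.1(d). The supremum over $I$ of a polynomial of degree $d$ is bounded by a constant times its maximum modulus at $d+1$ equally spaced interior points. So (a) gives, for each class,

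$$\mathsf E\sup_{t\in I}|\hat\beta_j(t)-\beta_j(t)|^2\le C\rho_j^2 .$$

The supremum thus exceeds $2\sqrt C\rho_j$ with probability at most $1/4$. The classes are independent. By Hoeffding's inequality, this happens for at least half of them with probability at most $e^{-J/8}\le n^{-3}$. Otherwise the median has error at most $2\sqrt C\rho_j$ throughout $I$.

A union bound over $j$ and the at most $2n$ intervals, followed by the Borel–Cantelli lemma, proves the first inequality in (b). The second is Lemma 4.1(d). □

**Proof of Theorem 3.2** Take a compactly supported orthonormal wavelet $\psi$ and its scaling function $\phi$, both of class $C^{d+1}$ (Daubechies, 1992). Write $\psi_{ml}(u)=2^{m/2}\psi(2^mu-l)$.

Since $\sum_l\phi(u-l)=1$, the projection kernel satisfies $E_m(u,u)=2^m\sum_l\phi(2^mu-l)^2\asymp2^m$. Hence there is an integer $D$ such that, for all $m$ and $u$,

$$\sum_{m\le m_1<m+D}\ \sum_l\psi_{m_1l}(u)^2=E_{m+D}(u,u)-E_m(u,u)\ge c2^m. \tag{4.5}$$

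Let $m'$ be the least integer with $2^{m'}\ge2n$. Consider the functions $\beta_\theta=\sum\theta_{ml}\psi_{ml}$, with $\theta_{ml}\in R^p$. The sum is over $0\le m\le m'+D$ and the wavelets whose supports meet $[0,1]$.

*Step 1: reduction to a random matrix.* Give $\theta$ the prior $\theta_{ml}=c_0LD_m^{-1/2}\zeta_{ml}$, where all coordinates of the $\zeta_{ml}$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. For small $c_0$, every such $\beta_\theta$ satisfies A2. To see this on an interval $I$, expand the levels with $2^m|I|\le1$ in Taylor polynomials of degree $\lfloor s_k\rfloor$, and bound the other levels by their suprema. Both errors are at most $Cc_0L|I|^{s_k}$.

Given the covariates, we have the normal linear model $y_i=f_i^\tau\theta+\epsilon_i$, where $f_i$ has blocks $\psi_{ml}(t_i)x_i$. The target is $\ell^\tau\theta$, where $\ell$ has blocks $\psi_{ml}(t)a$.

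The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $\ell^\tau(\mathcal I_0+\mathcal I)^{-1}\ell$, where $\mathcal I_0$ and $\mathcal I$ are the information matrices of the prior and of the model. Let $\mathbf D$ be block diagonal with blocks $D_m$. Then $\mathcal I_0=\pi^2(c_0L)^{-2}\mathbf D$ and $\mathcal I=\sigma^{-2}\sum_if_if_i^\tau$. The minimax risk is therefore at least $cV$, where

$$V=\mathsf E\,\ell^\tau\Big(\mathbf D+\sum_if_if_i^\tau\Big)^{-1}\ell .$$

*Step 2: the case A5.* Let $\mathbf R$ be block diagonal with blocks $(D_m+\Lambda_n)^{-1}$. Put $z_i=\mathbf R^{1/2}f_i$ and $e=\mathbf R^{1/2}\ell$. Since $\mathbf D\preceq\mathbf R^{-1}$,

$$V\ge\mathsf E\,e^\tau\Big(I+\sum_iz_iz_i^\tau\Big)^{-1}e .$$

We have $\|z_i\|^2=x_i^\tau\Gamma(t_i)x_i$ and $\|e\|^2=a^\tau\Gamma(t)a$, where

$$\Gamma(u)=\sum_{m,l}\psi_{ml}(u)^2(D_m+\Lambda_n)^{-1}\asymp G_n$$

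uniformly on $[0,1]$. The upper estimate follows from compact support. The lower one follows from (4.5), since the matrices $D_m+\Lambda_n$ are comparable over $D$ consecutive levels. The levels above $m'$ add at most $C2^{m'}(D_{m'}+\Lambda_n)^{-1}$ to $G_n$, because $\Lambda_n\preceq D_{m'}$.

It remains to check the hypotheses of Lemma 4.4. As $G_n\to0$, we have $\mathsf P(\|z_i\|>1)\le1/2$ for large $n$.

Any real function $h$ in the span of our wavelets is a combination of scaling functions at level $m'+D+1$. By A4, the support of each of these contains boundedly many design points. Hence $\sum_ih(t_i)^2\le Cn\int_Rh^2$.

Now fix $w$ and put $\theta=\mathbf R^{1/2}w$. Using A5, the last inequality and orthonormality,

$$
\begin{aligned}
\sum_i\mathsf E\frac{(z_i^\tau w)^2}{1+\lambda\|z_i\|^2}
&\le C\sum_i\beta_\theta(t_i)^\tau\mathcal F(\lambda G_n)\beta_\theta(t_i)
\le\frac{C\lambda^{-\gamma}}n\sum_i\beta_\theta(t_i)^\tau\Lambda_n\beta_\theta(t_i)\\
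&\le C\lambda^{-\gamma}\sum_{m,l}\theta_{ml}^\tau\Lambda_n\theta_{ml}\le C\lambda^{-\gamma}\|w\|^2 .
\end{aligned}
$$

This is (4.2). Lemma 4.4 gives $V\ge c\|e\|^2\ge c\,a^\tau G_na$.

*Step 3: the case A6.* Write $\nu$ for the common value of the $\nu_k$, and let $\Lambda_n\asymp\lambda_nI$. By (4.5) and Lemma 4.1(b), we can choose one of our wavelets with $2^{m\nu}\asymp\lambda_n$ and $\psi_{ml}(t)^2\ge c2^m$. Then $G_n\asymp2^m\lambda_n^{-1}I$ by Lemma 4.1(d).

The support of $\psi_{ml}$ contains at most $Cn2^{-m}$ design points. Let $\mathcal E$ be the event that $x_i^\tau G_nx_i\le1$ at all of them. We have

$$\mathsf P(x^\tau G_nx>1)\le2\,\mathrm{tr}(G_n\Lambda_n)/n\le C2^m/n,$$

and this probability tends to zero. Hence $\mathsf P(\mathcal E)\ge c$.

Let $g$ have the block $a1_{\mathcal E}$ at $(m,l)$ and zeros elsewhere. Then $|\mathsf E\,\ell^\tau g|\ge c2^{m/2}\|a\|^2$, while

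$$\mathsf E\,g^\tau\Big(\mathbf D+\sum_if_if_i^\tau\Big)g\le2^{m\nu}\|a\|^2+Cn\,a^\tau\mathcal F(G_n)a\le C\lambda_n\|a\|^2 .$$

The Cauchy–Schwarz inequality gives $V\ge c2^m\|a\|^2/\lambda_n\ge c\,a^\tau G_na$. □

## §5. Examples

We solve (3.1) up to constants by Lemma 4.1(c) and (d). Throughout, A1–A4 are assumed, and "rate" means the square root of the minimax mean squared error for $\beta_j(t)$.

**Example 1** Let $\mathsf E\|x\|^2<\infty$. Then $\mathcal F(G)\asymp I$ for bounded $G$. So $\Lambda_n\asymp nI$, A5 holds with $\gamma=0$, and the rate is $n^{-s_j/(2s_j+1)}$.

**Example 2** Let $x=\varrho z$, where $z$ is a nondegenerate centered normal vector and $\varrho>0$ is independent of $z$. Suppose $\mathsf P(\varrho>u)\asymp u^{-\alpha}$ for $u\ge1$, with $0<\alpha<2$. This includes the multivariate Student laws with $\alpha$ degrees of freedom.

Put $\gamma=1-\alpha/2$ and $\varphi(w)=\mathsf E\{\varrho^2/(1+\varrho^2w)\}$. Then $\varphi(w)\le Cw^{-\gamma}$ for all $w>0$, and the reverse bound holds for bounded $w$. Also $\mathcal F(G)=\mathsf E\{zz^\tau\varphi(z^\tau Gz)\}$. If $e$ is a leading unit eigenvector of $G$, then

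$$\|G\|(e^\tau z)^2\le z^\tau Gz\le\|G\|\,\|z\|^2 .$$

For $\alpha>1$, the expectation $\mathsf E\|z\|^2|e^\tau z|^{-2\gamma}$ is bounded uniformly in $e$. Hence $\mathcal F(G)\asymp\|G\|^{-\gamma}I$ for bounded $G$, and A5 holds. Equation (3.1) gives

$$\Lambda_n\asymp n_*I,\qquad n_*=n^{(2s_*+1)/(\alpha s_*+1)},\qquad s_*=\min_ks_k .$$

The rate is $n_*^{-s_j/(2s_j+1)}$. The roughest coefficient thus determines an effective sample size for all the others.

If all $s_k$ equal $s$, we need only $\mathcal F(gI)\asymp g^{-\gamma}I$ for bounded $g>0$, which holds for every $\alpha\in(0,2)$. Then A6 applies and the rate is $n^{-s/(\alpha s+1)}$. For Cauchy covariates this is $n^{-s/(s+1)}$.

**Example 3** Let the coordinates of $x$ be independent, and let all but at most one be symmetric, so that an intercept is allowed. Suppose that the $k$th coordinate either has finite variance, in which case we put $\alpha_k=2$, or has tail probabilities of order $u^{-\alpha_k}$ with $1<\alpha_k<2$.

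For bounded $G=\mathrm{diag}(g_k)$, symmetry makes $\mathcal F(G)$ diagonal. Its entries are of order $g_k^{-(1-\alpha_k/2)}$. For the upper bound drop the other coordinates from the denominator, and for the lower bound restrict them to a bounded set. Thus $G_n$ is diagonal, A5 holds, and the rate is $n^{-s_j/(\alpha_js_j+1)}$, whatever the other coefficients.

Table 1 compares the three examples. Its last two rows have the same marginal laws, so they differ only through the dependence between the covariates.

**Table 1** Exponents $r$ of the minimax rates $n^{-r}$ for $p=2$, $s_1=2$, $s_2=1/2$

| Law of $x$ | $\beta_1$ | $\beta_2$ |
|---|---|---|
| Finite variance | $2/5$ | $1/4$ |
| Bivariate Student, $\alpha=3/2$ | $16/35$ | $2/7$ |
| Independent Student coordinates, $\alpha=3/2$ | $1/2$ | $2/7$ |
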